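\documentclass[11pt, oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Polynomial approximation of the entropy function]{Polynomial
approximation of the entropy function via a corrected Chebyshev series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
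We give a short proof of the bound of Benzi, Rinelli and Simunec for the best
uniform polynomial approximation of $x\log x$ on an interval $[a,b]$,
$0\le a<b$. The approximant is the truncated Chebyshev series with one
coefficient changed, and the only tools are the logarithmic series, the
geometric series and the inequality $4uv\le(u+v)^2$. The resulting bound is
slightly stronger than the original one. We also give an algebraic proof of the
a posteriori bound of the same authors for Krylov approximations of quadratic
forms.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a symmetric positive semidefinite matrix with unit trace. Its von
Neumann entropy is $S(A)=-\trace(A\log A)$, where $0\log 0=0$. Many algorithms
that estimate $S(A)$ without diagonalizing $A$ replace $x\log x$ by a
polynomial, either in the computation or in the error analysis
\cite{BRS,KDSGD,WBS}. Their accuracy is then controlled by
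\[
  E_k(f,[a,b])=\min_{p\in\Pi_k}\,\max_{x\in[a,b]}\abs{f(x)-p(x)},
\]
where $f(x)=x\log x$, the interval $[a,b]$ contains the spectrum of $A$, and
$\Pi_k$ is the space of polynomials of degree at most $k$.

Wihler, Bessire and Stefanov \cite[Proposition~3.1]{WBS} truncated the
Chebyshev series on $[0,b]$ and found that
$E_k(x\log x,[0,b])\le b/(2k(k+1))$; see \cite{CGW} for a recent use of this
expansion. Benzi, Rinelli and Simunec \cite[Theorem~2.2]{BRS} gained
asymptotically a factor of two on $[0,b]$, and a geometric factor when $a>0$.
Their theorem states that
\begin{equation}\label{eqn:BRS}
  E_k(x\log x,[a,b])\le b\,(1-\sqrt\gamma)\,
  \frac{1+\gamma+2k\sqrt\gamma}{4(k^2-1)}
  \left(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\right)^{k},
  \qquad \gamma=\frac ab,
\end{equation}
for all $0\le a<b$ and $k\ge2$. Their proof, the only one known to us, has four
ingredients: a Cauchy--Stieltjes representation of the logarithm, Chebyshev's
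formula for $E_k(1/x,[a,b])$, a lemma that moves $E_k$ inside an improper
integral, and an explicit antiderivative involving radicals. The lemma in turn
needs the existence, uniqueness and continuous dependence of best approximants.

In this paper we prove \eqref{eqn:BRS} without appealing to any of these
results. We return to the Chebyshev series, and show that after its last
retained coefficient is changed, the error is the real part of an integral of
numbers of modulus one against a positive rational weight. The bound follows by
estimating this weight with a binomial.

The idea of changing the last coefficient is classical. For a function with
geometric Chebyshev coefficients it produces the best approximant
\cite{Hornecker,Rivlin}, and this is one way to derive Chebyshev's formula
\cite{Meinardus}. Thus the cancellation that we exploit is also present,
implicitly, in \cite{BRS}. Blaschke products play a related role in the
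approximation of Markov functions \cite{BeckermannReichel}. Our observation is
that the correction can be made once, directly on the series of $x\log x$, so
that no theory of best approximation is needed.

Section~\ref{sec:polynomial} contains the complete proof of \eqref{eqn:BRS} and
some consequences. In Section~\ref{sec:aposteriori}, which is independent of
it, we shorten the proof of the other new theorem of \cite{BRS}, an a
posteriori bound for Krylov methods. We summarize in
Section~\ref{sec:conclusions}.

\section{Polynomial approximation}
\label{sec:polynomial}

Fix $0\le a<b$ and put
\[
  \gamma=\frac ab,\qquad
  q=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\in(0,1],\qquad
  \mu=\frac b4\,(1+\sqrt\gamma)^2,
\]
so that $\mu(1+q^2)=(a+b)/2$ and $2\mu q=(b-a)/2$. We parametrize $[a,b]$ by
\begin{equation}\label{eqn:parametrization}
  x=\frac{a+b}{2}-\frac{b-a}{2}\cos\varphi=\mu\,\abs{1-qz}^2,
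  \qquad z=e^{i\varphi},\quad 0\le\varphi\le\pi.
\end{equation}
Recall that $\re z^j=\cos j\varphi$ is a polynomial of degree $j$ in
$\cos\varphi$, and hence in $x$.

Since $q\le1-\sqrt\gamma$, the following result implies \eqref{eqn:BRS}.

\begin{theorem}\label{thm:main}
For all $0\le a<b$ and $k\ge2$, we have
\begin{equation}\label{eqn:main}
  E_k(x\log x,[a,b])\le b\,\frac{1+\gamma+2k\sqrt\gamma}{4(k^2-1)}\;q^{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eqn:parametrization},
\[
  x\log x=x\log\mu+2\mu\re\big[(1-q/z)(1-qz)\log(1-qz)\big].
\]
The series $(1-\zeta)\log(1-\zeta)=-\zeta+\sum_{j\ge2}\zeta^j/(j(j-1))$
converges absolutely for $\abs{\zeta}\le1$. Inserting it with $\zeta=qz$, we get
$x\log x=\re\sum_{j\ge0}c_jz^j$, where all $c_j$ are real and, for $j\ge2$,
\begin{equation}\label{eqn:coefficients}
  c_j=2\mu q^j\left(\frac1{j(j-1)}-\frac{q^2}{j(j+1)}\right)
     =2\mu q^j\int_0^1 s^{j-2}(1-s)(1-q^2s)\de s.
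\end{equation}
The integrands are nonnegative and $\sum_j c_j$ converges, so we may sum under
the integral sign:
\[
  \sum_{j>k}c_jz^j=z^k\int_0^1 w_k(s)\,\frac{(1-q^2s^2)\,z}{1-qsz}\de s,
  \qquad
  w_k(s):=2\mu q^{k+1}s^{k-1}\,\frac{(1-s)(1-q^2s)}{1-q^2s^2}.
\]
Here $w_k$ is nonnegative and bounded on $[0,1)$. For $0\le r<1$ and
$\abs z=1$ we have
\[
  \frac{(1-r^2)\,z}{1-rz}=r+\frac{z-r}{1-rz},
  \qquad \abs*{\frac{z-r}{1-rz}}=1.
\]
Take $r=qs$. The first summand contributes only a real multiple of $z^k$, which
we absorb into the approximant. Namely, the polynomial
\[
  p_k(x):=\sum_{j=0}^k c_j\cos j\varphi
          +\left(\int_0^1 qs\,w_k(s)\de s\right)\cos k\varphi
\]
belongs to $\Pi_k$ and satisfies
\begin{equation}\label{eqn:error}
  \abs{x\log x-p_k(x)}
  =\abs*{\re\int_0^1 w_k(s)\,z^k\,\frac{z-qs}{1-qsz}\de s}
  \le\int_0^1 w_k(s)\de s.
\end{equation}
Finally, the numbers $u=1-s$ and $v=s(1-q^2s)$ have sum $1-q^2s^2$, so
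$4uv\le(u+v)^2$ gives $w_k(s)\le\frac12\mu q^{k+1}s^{k-2}(1-q^2s^2)$. Hence
\[
  \int_0^1 w_k(s)\de s
  \le\frac{\mu q^{k+1}}2\left(\frac1{k-1}-\frac{q^2}{k+1}\right)
  =\frac{b\,q^{k+1}}8
   \left(\frac{(1+\sqrt\gamma)^2}{k-1}-\frac{(1-\sqrt\gamma)^2}{k+1}\right),
\]
which is the right-hand side of \eqref{eqn:main}.
\end{proof}

For fixed $a>0$, both \eqref{eqn:BRS} and \eqref{eqn:main} are of order $q^k/k$.
A different estimate of the same weight shows that the true order is $q^k/k^2$.

\begin{corollary}\label{cor:order}
For all $0\le a<b$ and $k\ge2$, we have
\[
  (1-q^2)\,\frac{(b-a)\,q^k}{4k(k+1)}
  \le E_k(x\log x,[a,b])\le\frac{(b-a)\,q^k}{2k(k+1)}.
\]
\end{corollary}

\begin{proof}
Recall that $2\mu q=(b-a)/2$. Since $1-q^2s\le1-q^2s^2$, we have
$w_k(s)\le2\mu q^{k+1}s^{k-1}(1-s)$, and \eqref{eqn:error} gives the upper
bound. For the lower bound, let $p\in\Pi_k$. By \eqref{eqn:coefficients} and the
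orthogonality of the cosines,
\[
  2\mu q^{k+1}\frac{1-q^2}{k(k+1)}\le c_{k+1}
  =\frac2\pi\int_0^\pi\big(x\log x-p(x)\big)\cos\big((k+1)\varphi\big)\de\varphi
  \le2\max_{x\in[a,b]}\abs{x\log x-p(x)}. \qedhere
\]
\end{proof}

\begin{remark}
Let $\delta_k=\int_0^1w_k(s)\de s$. Equality holds in \eqref{eqn:error} at
$z=1$, so $\delta_k$ is the exact uniform error of $p_k$. From
\eqref{eqn:coefficients} we get $\delta_k-\delta_{k+2}=c_{k+1}$, and therefore
\[
  \delta_k=c_{k+1}+c_{k+3}+c_{k+5}+\cdots,\qquad
  p_k(x)=\sum_{j=0}^kc_j\cos j\varphi+\delta_{k+1}\cos k\varphi.
\]
Plain truncation has error $c_{k+1}+c_{k+2}+c_{k+3}+\cdots$. The correction thus
removes every second term, which explains the factor of two between the bounds
of \cite{WBS} and \cite{BRS} on $[0,b]$. The two coefficients not covered by
\eqref{eqn:coefficients} are $c_0=\frac{a+b}2\log\mu+2\mu q^2$ and
$c_1=-\frac{b-a}2(\log\mu+1+q^2/2)$.
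\end{remark}

\begin{remark}
In the arXiv version of \cite{BRS}, the last integral in equation (2.16) has the
value $(1-\sqrt\gamma)^{2k}(1+\gamma+2k\sqrt\gamma)/(2(k^2-1))$. The argument as
printed therefore yields \eqref{eqn:BRS} with the larger prefactor $1-\gamma$ in
place of $1-\sqrt\gamma$. This is easily repaired: bounding
$t/((\gamma+t)(1+t))$ there by $(1+\sqrt\gamma)^{-2}$ instead of $1$ leads to
\eqref{eqn:main}.
\end{remark}

\section{A posteriori error bound}
\label{sec:aposteriori}

Let $A$ be a real symmetric matrix with spectrum in $[a,b]$. The setting of
\cite[Section~4.3]{BRS} is a rational Arnoldi decomposition whose last pole is
at infinity. We only need that it has the form
\[
  AV_m=V_mA_m+\vec v\vec h^T,\qquad \vec b=\norm{\vec b}_2V_m\vec e_1,
\]
where $[V_m\ \vec v]$ has orthonormal columns, $A_m=V_m^TAV_m$ and
$\vec h\in\R^m$. The quadratic form $\psi=\vec b^Tf(A)\vec b$ is approximated by
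$\psi_m=\norm{\vec b}_2^2\,\vec e_1^Tf(A_m)\vec e_1$.

Write $A_m=U\diag(\theta_1,\dots,\theta_m)U^T$ with $U$ orthogonal, and set
$\alpha_j=\vec h^TU\vec e_j$ and $\beta_j=\vec e_1^TU\vec e_j$. Assume that
$f:[a,b]\to\R$ is continuous, and of class $C^2$ near each $\theta_j$. Using
square brackets for divided differences, we define the continuous function
\[
  g_m(x)=\sum_{i,j=1}^m\alpha_i\beta_i\,\alpha_j\beta_j\,f[\theta_i,\theta_j,x],
  \qquad x\in[a,b].
\]
When the $\theta_j$ are distinct, the recurrence for divided differences gives
\[
  g_m(x)=\sum_{j=1}^m\bigg(\alpha_j^2\beta_j^2\,f[\theta_j,\theta_j,x]
  +2\alpha_j\beta_j\,f[\theta_j,x]
   \sum_{i\ne j}\frac{\alpha_i\beta_i}{\theta_j-\theta_i}\bigg),
\]
which is the function called $g_m$ in \cite{BRS}. The following bound is proved
there by contour integration and residues, adapting an argument of G\"uttel
\cite{Guettel}; see \cite{MasseiRobol,Simunec} for later developments. We use
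instead Newton's interpolation formula, a familiar tool in the error analysis of
Gauss quadrature and of Krylov methods (see, e.g., \cite{JiaLv}).

\begin{proposition}[{\cite[Section~4.3]{BRS}}]
Under the above assumptions,
\[
  \norm{\vec b}_2^2\min_{x\in[a,b]}\abs{g_m(x)}\le\abs{\psi-\psi_m}
  \le\norm{\vec b}_2^2\max_{x\in[a,b]}\abs{g_m(x)}.
\]
\end{proposition}

\begin{proof}
The vectors $\vec y_j=V_mU\vec e_j$ are orthonormal, are orthogonal to $\vec v$,
and satisfy $(A-\theta_jI)\vec y_j=\alpha_j\vec v$. Evaluating the identity
\[
  f(x)=f(\theta_j)+f[\theta_i,\theta_j](x-\theta_j)
       +(x-\theta_i)\,f[\theta_i,\theta_j,x]\,(x-\theta_j)
\]
at $A$, we therefore obtain
\[
  \vec y_i^Tf(A)\vec y_j=f(\theta_j)\,\vec y_i^T\vec y_j
  +\alpha_i\alpha_j\,\vec v^Tf[\theta_i,\theta_j,A]\,\vec v.
\]
Multiply by $\norm{\vec b}_2^2\,\beta_i\beta_j$ and sum over $i$ and $j$. Since
$\vec b=\norm{\vec b}_2\sum_j\beta_j\vec y_j$, the result is
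$\psi=\psi_m+\norm{\vec b}_2^2\,\vec v^Tg_m(A)\vec v$. The number
$\vec v^Tg_m(A)\vec v$ is a convex combination of values of $g_m$ on $[a,b]$, so
by continuity it equals $g_m(\xi)$ for some $\xi\in[a,b]$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have shown that the bound of Benzi, Rinelli and Simunec for
$E_k(x\log x,[a,b])$ follows from the power series of the logarithm by changing
one Chebyshev coefficient. The argument treats $a=0$ and $a>0$ together,
produces an explicit polynomial along with its exact error, and gives the
correct order $q^k/k^2$ when $a>0$. Theorem~\ref{thm:main} and
Corollary~\ref{cor:order} can replace \eqref{eqn:BRS} in the a priori analysis
of probing methods in \cite[Section~3.1]{BRS}. The a posteriori bound for
quadratic forms also has an elementary proof, which does not require $f$ to be
analytic.

\end{document}
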